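\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Attenuation Rate of Optimal Polarization Transfer along
Ising Spin Chains with Transverse Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study polarization transfer between the ends of a chain of $n$
spins $1/2$ with nearest neighbor Ising couplings and purely
transverse relaxation, without cross-correlations. The controls are
local fields of unrestricted amplitude and duration. For homogeneous
chains we determine the optimal efficiency up to an absolute constant
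factor, for every $n$ and every ratio of relaxation to coupling. Its
decay per spin is exactly the constant $\kappa$ that Stefanatos and
Khaneja obtained from a three-dimensional semidefinite program. This
holds although a single transfer step, driven by a field of fixed
phase on one spin, stays strictly below $\kappa$. For unequal
couplings and rates, under a condition on the dipolar part of the
relaxation, we give a product formula that is accurate within a factor
$2(n+1)$. The formula becomes exact if every spin is controlled
jointly with one unpolarized partner spin that does not relax.
\end{abstract}

\section{Introduction and Formulation of the Problem}

A chain of $n\ge2$ spins $1/2$, with Pauli operators $X_j,Y_j,Z_j$,
evolves according to
\begin{equation}\label{system}
\dot\rho=\A\rho-\ii[H(t),\rho],\qquad
H(t)=\sum_{j=1}^n\big(v_j(t)X_j+w_j(t)Y_j\big),
\end{equation}
where
\begin{equation}\label{drift}
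\begin{split}
\A\rho={}&-\frac{\ii}{2}\sum_{j=1}^{n-1}J_j[Z_jZ_{j+1},\rho]
-\frac14\sum_{j=1}^{n}a_j[Z_j,[Z_j,\rho]]\\
&-\frac14\sum_{j=1}^{n-1}b_j[Z_jZ_{j+1},[Z_jZ_{j+1},\rho]].
\end{split}
\end{equation}
How much of the polarization of the first spin can be delivered to the
last one? In Nuclear Magnetic Resonance (NMR), the answer limits the
sensitivity of experiments that relay a signal along a molecule.

Here $\rho$ is the traceless part of the density matrix, and the
controls $v_j,w_j$ are arbitrary piecewise constant real functions.
The constants $J_j>0$ are the couplings. The constants $a_j,b_j\ge0$
describe relaxation by chemical shift anisotropy and by dipolar
interaction, respectively. We set $b_0=b_n=0$ and assume that the net
transverse rates
\[
k_j=a_j+b_{j-1}+b_j
\]
are positive. We use the inner product
$\langle P,Q\rangle=\tr(PQ)/\tr(1)$ on traceless Hermitian operators.
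The products of Pauli operators other than $1$, called \emph{strings},
form an orthonormal basis. Thus (\ref{system}) is a dissipative
bilinear system of dimension $4^n-1$.

\begin{problem}\label{prob}
For system (\ref{system}) with $\rho(0)=Z_1$, determine the optimal
efficiency $\eta=\sup\langle Z_n,\rho(t_f)\rangle$, the supremum being
over all controls and all final times $t_f$.
\end{problem}

We call the chain \emph{homogeneous} if $J_j=J$ and $b_j=b$ on all
bonds and $k_j=k$ for all spins. In that case we write $\xi=k/J$ and
\begin{equation}\label{kappa}
\eta_0=\sqrt{1+\xi^2}-\xi,\qquad
\kappa=\Big(\sqrt{1+\xi^2/4}-\xi/2\Big)^2 .
\end{equation}
For two spins the problem is solved in \cite{rope,crop}, and
$\eta=\eta_0^2$. For longer chains it was posed by Stefanatos, Glaser
and Khaneja \cite{sgk}, who proposed the route
\begin{equation}\label{route}
Z_1\to Z_1Z_2\to Z_2Z_3\to\dots\to Z_{n-1}Z_n\to Z_n ,
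\end{equation}
one step at a time. They bounded the efficiency of an interior step by
$\kappa$. To do so they added fictitious controls, which turn the step
into the three-dimensional example solved by semidefinite programming
in \cite{sk}. (The parameter called $\xi$ there is $\xi/\sqrt2$ here.)
Their numerically optimized pulses fall short of $\kappa$. Moreover, a
bound on one step says nothing about controls that overlap the steps
or leave the route (\ref{route}). To our knowledge, even the
exponential rate at which $\eta$ decays has remained unknown.
Suppression of propagation by noise is studied in \cite{beo,descamps},
but not its sharp rate under optimal control.

Our answer is expressed through one number for each spin. With the
convention $J_0=J_n=\infty$, put
\[
p_j=\min\Big\{J_{j-1},\sqrt{J_j^2+k_j^2}\Big\},\qquad
q_j=\min\Big\{J_j,\sqrt{J_{j-1}^2+k_j^2}\Big\},
\]
and define $\theta_j>0$ and $\Theta$ by
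\begin{equation}\label{theta}
\cosh\theta_j=\frac{p_j^2+q_j^2+k_j^2}{2p_jq_j},\qquad
\Theta=\sum_{j=1}^n\theta_j .
\end{equation}
Since $|p_j^2-q_j^2|\le k_j^2$, the rate $k_j$ splits into the two
nonnegative parts
\[
\ell_j=\frac{k_j^2+q_j^2-p_j^2}{2k_j},\qquad
r_j=\frac{k_j^2+p_j^2-q_j^2}{2k_j}.
\]
The upper bound, but not the lower bounds, will require
\begin{equation}\label{cond}
b_{j-1}\le\ell_j,\qquad b_j\le r_j,\qquad j=1,\dots,n .
\end{equation}
This condition holds for arbitrary $J_j$ and $k_j$ if all $b_j$
vanish. It also holds for every homogeneous chain, where
$r_1=\ell_n=k$ and $\ell_j=r_j=k/2\ge b$ at interior spins.

We prove that under (\ref{cond}) the efficiency lies between
$e^{-\Theta}/(2n+2)$ and $e^{-\Theta}$. For homogeneous chains we prove
\begin{equation}\label{main}
c\,\eta_0^2\kappa^{n-2}\le\eta\le\eta_0^2\kappa^{n-2},
\end{equation}
where $c>0$ is an absolute constant. The reason that $\kappa$ can be
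reached in a long chain is the following. A step works at its best
only when its input and its output have a certain fixed ratio. An
isolated step cannot keep this ratio, since it empties its input. If
all the steps run together, each is replenished from the left and
drained to the right, and the ratio can nearly be kept. The neighboring
spins do the work of the fictitious controls.

Section \ref{upper} derives the upper bound, for a class of networks
that contains the chain. Section \ref{lower} constructs the control
law. Section \ref{gap} proves (\ref{main}), shows that partner spins
make the upper bound exact, and shows that the stepwise scheme of
\cite{sgk} is exponentially suboptimal. Section \ref{examples} treats
a numerical case, trees and lattices.

\section{\label{upper}An Upper Bound from a Semidefinite Program}

Let $\Pi$ be the orthogonal projection onto $Z_n$. Consider the program
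\[
\mbox{minimize }\langle Z_1,DZ_1\rangle\quad\mbox{subject to}\quad
D\A+\A^TD\preceq0,\quad D\succeq\Pi,
\]
where $D$ ranges over the symmetric maps that commute with all the
control generators $-\ii[H,\cdot\,]$. For feasible $D$ the quantity
$\langle\rho,D\rho\rangle$ cannot increase, so
$\eta^2\le\langle Z_1,DZ_1\rangle$. For the systems of \cite{sk} this
is essentially the dual of the program used there. In our case its size
is exponential in $n$, but a good feasible point can be written down.
We weight each string by the positions of both its ends. Exponential
weights of this kind go back to \cite{ct}, and the position of the
leading end of a string is used in \cite{tran} to bound the speed of
operator growth.

It is convenient to work with a \emph{layered network}. This is a
finite set of spins divided into layers $1,\dots,n$. Its drift has the
form (\ref{drift}), with a rate $a_\mu\ge0$ for every spin and constants
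$J_{\mu\nu},b_{\mu\nu}\ge0$ for every pair of spins. We require
$J_{\mu\nu}=0$ unless $\mu$ and $\nu$ lie in the same layer or in
adjacent layers. The control $H(t)$ may be any sum of Hamiltonians,
each of which acts within one layer.

\begin{theorem}\label{thmupper}
In a layered network, let $\alpha_j,\beta_j\ge0$ be given. For $\mu$ in
layer $j$, set $\delta_{\mu\nu}=\alpha_j$ if $\nu$ is in layer $j+1$,
$\delta_{\mu\nu}=\beta_j$ if $\nu$ is in layer $j-1$, and
$\delta_{\mu\nu}=0$ otherwise. Suppose that for every $\mu$
\begin{equation}\label{budget}
\sum_{\nu\ne\mu}\max\{0,\,J_{\mu\nu}\sinh\delta_{\mu\nu}-b_{\mu\nu}\}
\le a_\mu .
\end{equation}
If $j_-$ and $j_+$ are the first and the last layer on which a string
$P$ acts nontrivially, put
\[
f(P)=\sum_{j<j_+}\alpha_j+\sum_{j\le j_-}\beta_j,\qquad EP=e^{f(P)}P .
\]
Then $\|E\rho(t)\|$ is nonincreasing under every control. In
particular, a transfer between strings $P\to Q$ has efficiency at most
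$e^{f(P)-f(Q)}$.
\end{theorem}

\begin{proof}
The commutator with a Hamiltonian acting on one layer annihilates the
identity of that layer and produces only operators that are traceless
on it. It therefore preserves the set of layers on which a string acts
nontrivially, and commutes with $E$. It is also skew symmetric. So it
is enough to prove that the symmetric part of $E\A E^{-1}$ is negative
semidefinite.

Fix a set $F$ of spins, and consider the span of the strings that have
a factor $X$ or $Y$ exactly at the spins of $F$. This span is invariant
under $E$ and under each term of $\A$. The relaxation terms act on it
as the scalar $-\Gamma(F)$, where
\begin{equation}\label{Gamma}
\Gamma(F)=\sum_{\mu\in F}\Big(a_\mu+\sum_{\nu\notin F}b_{\mu\nu}\Big).
\end{equation}
The map $C=-\frac{\ii}{2}[Z_\mu Z_\nu,\cdot\,]$ vanishes on it unless
exactly one of the two spins is in $F$, say $\mu\in F$ and
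$\nu\notin F$. In that case the strings split into pairs $P,P'$ with
$CP=P'$ and $CP'=-P$. The two members differ by $X\leftrightarrow Y$
at $\mu$ and $1\leftrightarrow Z$ at $\nu$.

Both members act nontrivially on the layer $j$ of $\mu$. If $\nu$ is in
layer $j+1$, they have the same $j_-$, and their values of $j_+$ are
either equal or are $j$ and $j+1$. If $\nu$ is in layer $j-1$, they
have the same $j_+$, and their values of $j_-$ are either equal or are
$j-1$ and $j$. If $\nu$ is in layer $j$, both ends agree. Hence
$\gamma=f(P')-f(P)$ satisfies $|\gamma|\le\delta_{\mu\nu}$ whenever
$J_{\mu\nu}\neq0$. On the plane of $P,P'$,
\[
ECE^{-1}=\begin{bmatrix}0&-e^{-\gamma}\\ e^{\gamma}&0\end{bmatrix},
\]
and the symmetric part of this matrix has norm $\sinh|\gamma|$. On the
span under consideration, the eigenvalues of the symmetric part of
$E\A E^{-1}$ are consequently at most
\[
\sum_{\mu\in F}\Big(-a_\mu+\sum_{\nu\notin F}
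(J_{\mu\nu}\sinh\delta_{\mu\nu}-b_{\mu\nu})\Big)\le0 .
\]
Finally, if $\rho(0)=P$, then
$e^{f(Q)}\langle Q,\rho(t)\rangle\le\|E\rho(t)\|\le e^{f(P)}$.
\end{proof}

\begin{corollary}\label{corupper}
If the chain satisfies (\ref{cond}), then $\eta\le e^{-\Theta}$.
\end{corollary}

\begin{proof}
Take one spin in each layer, and let $\sinh\alpha_j=r_j/q_j$ and
$\sinh\beta_j=\ell_j/p_j$. If $p_j<J_{j-1}$, then
$p_j^2=q_j^2+k_j^2$ and $\ell_j=0$. Likewise, $q_j<J_j$ implies
$r_j=0$. Therefore $\beta_1=\alpha_n=0$, and on every existing bond
\[
J_{j-1}\sinh\beta_j=\ell_j,\qquad J_j\sinh\alpha_j=r_j .
\]
By (\ref{cond}), the left side of (\ref{budget}) equals
$\ell_j+r_j-b_{j-1}-b_j=a_j$.

Omit the index $j$ for a moment. From $p^2+\ell^2=q^2+r^2$ we get
$p\cosh\beta=q\cosh\alpha$, and so
\begin{align*}
k^2&=(p\sinh\beta+q\sinh\alpha)^2-(p\cosh\beta-q\cosh\alpha)^2\\
&=2pq\cosh(\alpha+\beta)-p^2-q^2 .
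\end{align*}
Thus $\alpha_j+\beta_j=\theta_j$. It follows that $f(Z_1)=0$ and
$f(Z_n)=\Theta$.
\end{proof}

The corresponding feasible point of the program is
$D=e^{-2\Theta}E^2$.

\section{\label{lower}Construction of the Control Law}

Let $\Sg$ be the closure of the set of propagators of (\ref{system}).
It is a compact semigroup of contractions, and
$\eta=\max_{\Phi\in\Sg}\langle Z_n,\Phi Z_1\rangle$. Short strong
pulses show that $\Sg$ contains all rotations of individual spins. Call
a generator $\mathcal B$ \emph{available} if $e^{t\mathcal B}\in\Sg$
for all $t\ge0$. The first lemma is the usual refocusing of NMR.

\begin{lemma}\label{refocus}
The drift (\ref{drift}), with each $J_j$ replaced by any number in
$[-J_j,J_j]$ and with any single-spin Hamiltonians added, is available.
The semigroup $\Sg$ is closed under transposition.
\end{lemma}

\begin{proof}
By the Trotter product formula, the available generators form a convex
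cone. This cone contains the generators of single-spin rotations and is
invariant under conjugation by these rotations. Conjugation by
$X_1\cdots X_j$ reverses the sign of $J_j$ and changes nothing else in
$\A$. So all choices of signs are available, and convex combinations
give the first claim. Transposing the generator of (\ref{system})
reverses the couplings and the fields, which gives the second.
\end{proof}

Next we eliminate the transverse operators by irradiating weakly. This
is the familiar passage from Bloch equations to Lorentzian saturation
rates; see \cite{lg} for its use with interacting spins. Let
$\mathcal Z$ be the span of the strings made of $Z$'s only, and put
$Z_0=Z_{n+1}=1$. For such a string $P$ define
\[
K_jP=\begin{cases}(\cosh\theta_j-Z_{j-1}Z_{j+1})P&
\mbox{if $P$ contains $Z_j$,}\\ 0&\mbox{otherwise.}\end{cases}
\]

\begin{lemma}\label{weak}
Let $K=\sum_{j=1}^nu_jK_j$ with all $u_j\ge0$. For every $t\ge0$ there
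is an element of $\Sg$ that maps $\mathcal Z$ into itself and acts on
it as $e^{-tK}$.
\end{lemma}

\begin{proof}
By the Trotter formula and compactness, it suffices to treat $K=K_j$.
Lemma \ref{refocus} lets us evolve under the given relaxation and the
Hamiltonian
\begin{equation}\label{drive}
\tfrac12(p_jZ_{j-1}+q_jZ_{j+1})Z_j+\tfrac12\Omega Y_j .
\end{equation}
At an end of the chain one of the first two terms is a single-spin
field, so its size is unrestricted.

The operators that are diagonal in all spins other than $j$ form an
invariant space. Fix the eigenvalues $s_i=\pm1$ of $Z_i$ for $i\ne j$,
with $s_0=s_{n+1}=1$. The identity component of spin $j$ is constant,
and the coefficients of $X_j,Y_j,Z_j$ obey
\begin{equation}\label{bloch}
\dot x=-k_jx-\omega y+\Omega z,\qquad \dot y=\omega x-k_jy,\qquad
\dot z=-\Omega x,
\end{equation}
where $\omega=p_js_{j-1}+q_js_{j+1}$. The characteristic polynomial is
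\[
\lambda\big((\lambda+k_j)^2+\omega^2\big)+\Omega^2(\lambda+k_j).
\]
As $\Omega\to0$ it has a simple root $-R\Omega^2+O(\Omega^4)$, with
$R=k_j/(k_j^2+\omega^2)$. The spectral projection of this root tends to
the orthogonal projection onto the $z$ axis. The other two roots tend
to $-k_j\pm\ii\omega$. Hence, for $t>0$, the propagator over the time
$t/\Omega^2$ tends to $\mathrm{diag}(0,0,e^{-tR})$. By (\ref{theta}),
\[
R=\frac{k_j}{2p_jq_j(\cosh\theta_j+s_{j-1}s_{j+1})}
=\frac{k_j}{2p_jq_j\sinh^2\theta_j}\,(\cosh\theta_j-s_{j-1}s_{j+1}).
\]
After a rescaling of $t$, the limit acts on $\mathcal Z$ as
$e^{-tK_j}$.
\end{proof}

Write $d_j=Z_jZ_{j+1}$, $j=0,\dots,n$, for the operators on the route
(\ref{route}), so that $d_0=Z_1$ and $d_n=Z_n$. We identify their span
with $\mathbb R^{n+1}$. The map $K_j$ acts on the plane of
$d_{j-1},d_j$ by the positive definite matrix
\begin{equation}\label{block}
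\begin{bmatrix}\cosh\theta_j&-1\\-1&\cosh\theta_j\end{bmatrix},
\end{equation}
and annihilates the other $d_i$. Up to a factor, (\ref{block}) is the
admittance matrix of a resistive attenuator with attenuation
$\theta_j$. This suggests choosing the intensities $u_j$ as in a
tapered transmission line, where impedances are matched gradually. Two
lemmas make this precise. The inequality (\ref{path}) in the first is a
known property of inverse M-matrices \cite{willoughby}.

\begin{lemma}\label{moment}
Let $L\succ0$ have nonpositive off-diagonal entries, and let
$G=L^{-1}$. Then
\begin{equation}\label{path}
G_{il}G_{lj}\le G_{ij}G_{ll}
\end{equation}
for all $i,j,l$. If the vectors $x,y$ have nonnegative entries, then
\[
\sup_{t\ge0}y^Te^{-tL}x\ge\frac{y^TGx}{2\tr G}.
\]
\end{lemma}

\begin{proof}
The matrices $e^{-tL}$ and $G=\int_0^\infty e^{-tL}dt$ have nonnegative
entries. The same is true with $L$ replaced by a principal submatrix.
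For $i,j\ne l$, the number $G_{ij}-G_{il}G_{lj}/G_{ll}$ is an entry of
the inverse of the submatrix obtained by deleting row and column $l$.
This proves (\ref{path}), which is an equality if $i=l$ or $j=l$.
Summing over $l$ gives $(G^2)_{ij}\le G_{ij}\tr G$.

Let $\psi(t)=y^Te^{-tL}x$, $M=\sup\psi$ and
$I=\int_0^\infty\psi\,dt=y^TGx$. We may assume $I>0$. Since
$\int_t^\infty\psi\ge I-Mt$,
\[
I\tr G\ge y^TG^2x=\int_0^\infty t\psi(t)\,dt
\ge\int_0^{I/M}(I-Mt)\,dt=\frac{I^2}{2M}.\qedhere
\]
\end{proof}

\begin{lemma}\label{taper}
Given $h_0,\dots,h_n>0$, define $\epsilon_j=\ln(h_j/h_{j-1})$ and
$\tau_j>0$ by $\cosh\tau_j=\cosh\theta_j\cosh\epsilon_j$. Put
\[
g_j=h_j^{-1}e^{-(\tau_1+\dots+\tau_j)},\qquad j=0,\dots,n .
\]
There are $u_j>0$ such that, for all $x,y\in\mathbb R^{n+1}$ with
nonnegative entries,
\begin{equation}\label{key}
\sup_{t\ge0}y^Te^{-tK}x\ge\frac{(g^Tx)(g^Ty)}{2\sum_{j=0}^nh_j^{-2}}.
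\end{equation}
\end{lemma}

\begin{proof}
Choose
\begin{equation}\label{law}
u_j=\frac{h_{j-1}^2}{\cosh\theta_j-e^{-\tau_j-\epsilon_j}}
=\frac{h_j^2}{e^{\tau_j+\epsilon_j}-\cosh\theta_j}.
\end{equation}
The first expression is positive because $\tau_j>|\epsilon_j|$. The
equality of the two is the relation that defines $\tau_j$. As
$g_j/g_{j-1}=e^{-\tau_j-\epsilon_j}$, equations (\ref{block}) and
(\ref{law}) give
\[
u_jK_jg=h_{j-1}^2g_{j-1}d_{j-1}-h_j^2g_jd_j .
\]
On $\mathbb R^{n+1}$, let $L_j=\sum_{i>j}u_iK_i+h_n^2d_nd_n^T$. The sum
telescopes, and
\begin{equation}\label{tele}
L_jg=h_j^2g_jd_j .
\end{equation}
The matrix $L=L_0$ satisfies the hypotheses of Lemma \ref{moment}. From
(\ref{tele}) with $j=0$ we find $G_{0i}=g_i/h_0$. Then (\ref{path})
with $l=0$ gives $G_{ij}\ge g_ig_j$.

The matrix $L_j$ involves only the coordinates $j,\dots,n$, and is
positive definite on them. By (\ref{tele}), its inverse there has
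$(j,j)$ entry $h_j^{-2}$. The Cauchy--Schwarz inequality yields
$z^TLz\ge z^TL_jz\ge h_j^2z_j^2$ for all $z$. Taking $z=Gd_j$ gives
$G_{jj}\le h_j^{-2}$.

Lemma \ref{moment} now proves (\ref{key}) with $L$ in place of $K$.
Since $L-K$ is diagonal and nonnegative, the Trotter formula shows that
$e^{-tK}\ge e^{-tL}$ entry by entry.
\end{proof}

\begin{theorem}\label{thmgeneral}
Let $\theta_*=\min_j\theta_j$. Every chain that satisfies (\ref{cond})
has
\[
\max\left\{\frac1{2(n+1)},\ \frac{1-e^{-2\theta_*}}{8e}\right\}
e^{-\Theta}\le\eta\le e^{-\Theta}.
\]
The lower bound holds also without (\ref{cond}).
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{corupper}. By Lemma \ref{weak},
$\eta$ is at least the right side of (\ref{key}) with $x=d_0$ and
$y=d_n$. The choice $h_j=1$ gives $e^{-\Theta}/(2n+2)$.

For the other bound, take
\begin{equation}\label{profile}
m=\coth\theta_*,\qquad h_j=m+\min\{j,n-j\}.
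\end{equation}
Then $\sum_jh_j^{-2}\le2(m^{-2}+m^{-1})$. By the Cauchy--Schwarz
inequality,
\[
\sum_j\epsilon_j^2\le2\sum_{i\ge0}
\Big(\int_{m+i}^{m+i+1}\frac{ds}{s}\Big)^2
\le2\int_m^\infty\frac{ds}{s^2}=\frac2m .
\]
Convexity of $\ln\cosh$ gives
\[
(\tau_j-\theta_j)\tanh\theta_j\le\ln\cosh\tau_j-\ln\cosh\theta_j
=\ln\cosh\epsilon_j\le\epsilon_j^2/2 .
\]
The differences $\tau_j-\theta_j$ are thus nonnegative with sum at most
$1$, and
\begin{equation}\label{gbound}
g_j\ge h_j^{-1}e^{-1-(\theta_1+\dots+\theta_j)} .
\end{equation}
Since $g_0=1/m$ and $h_n=m$, we obtain
$\eta\ge e^{-1-\Theta}/(4(1+m))$. It remains to note that
$1+m=2/(1-e^{-2\theta_*})$.
\end{proof}

The control law is explicit. The weak irradiations (\ref{drive}) of the
$n$ spins are interleaved, with the constant relative intensities
(\ref{law}) that correspond to the profile (\ref{profile}). They are
stopped when the signal on the last spin is largest.

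\section{\label{gap}Remarks on the Gap between the Two Bounds}

In a homogeneous chain, $\theta_1=\theta_n=\arsinh\xi$ and
$\theta_j=2\arsinh(\xi/2)$ for the other spins. Hence
\[
e^{-\Theta}=\eta_0^2\kappa^{n-2},\qquad
\theta_*=\arsinh\xi,\qquad \theta_j\le\xi .
\]
Theorem \ref{thmgeneral} therefore already gives (\ref{main}) with a
constant that depends on $\xi$. This constant is of order $\xi$ when
relaxation is weak. We remove the dependence by first spreading the
signal coherently over about $1/\xi$ spins. The circuit that does so
lets one spin collect a phase from unpolarized spins, as in \cite{kl}.

\begin{theorem}\label{thmhom}
There is an absolute constant $c>0$ such that every homogeneous chain,
for all $n\ge2$ and all $\xi>0$, satisfies
\[
c\,\eta_0^2\kappa^{n-2}\le\eta\le\eta_0^2\kappa^{n-2}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thmgeneral}, only the lower bound for $\xi<1$ needs
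proof. Let $W=\lceil1/\xi\rceil$, so that $W\ge2$ and $W\xi\le2$. Below,
$c_1,c_2,c_3$ are positive absolute constants.

\emph{Gates.} Keep one coupling, refocus the others, and wait for a
time $t\le\pi/(2J)$. This applies the gate $e^{-\ii JtZ_jZ_{j+1}/2}$
together with a damping that commutes with it. The damping multiplies
each string by $e^{-t\Gamma(F)}$, and $\Gamma(F)\le k|F|$ by
(\ref{Gamma}). Every Clifford gate on two adjacent spins is a product
of single-spin Clifford gates and a bounded number of gates
$e^{-\ii\pi Z_jZ_{j+1}/4}$. So each gate used below is realized in
$\Sg$, except that the image of each string is multiplied by a positive
number. This number is at least $e^{-c_1\xi}$ if the string has no $X$
or $Y$ outside the two spins concerned, as will always be the case.

If $n<2W$, then $n-1$ swaps give $\eta\ge e^{-4c_1}$, which is enough.
Assume from now on that $n\ge2W$.

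\emph{Spreading the signal.} For a set $S$ of indices, write
$Z_S=\prod_{i\in S}Z_i$ and $d_S=\prod_{i\in S}d_i$. Put
$\varphi=W^{-1/2}$ and rotate $Z_1$ to $X_1$. For $j=1,\dots,W$ in turn,
apply $e^{-\ii\varphi Z_jZ_{j+1}/2}$, which maps
\[
X_j\mapsto\cos\varphi\,X_j+\sin\varphi\,Y_jZ_{j+1},\qquad
Y_j\mapsto\cos\varphi\,Y_j-\sin\varphi\,X_jZ_{j+1},
\]
and then swap spins $j$ and $j+1$. Expand the result, and let $S$ be
the set of steps at which the sine term is taken. If $|S|$ is even, we
get a multiple of $Z_SX_{W+1}$. If $|S|$ is odd, we get
\[
(-1)^{(|S|-1)/2}\sin^{|S|}\!\varphi\,\cos^{W-|S|}\!\varphi\;Z_SY_{W+1}
\]
times the positive damping factors. Rotate spin $W+1$ about the $x$
axis so that $Y_{W+1}$ becomes $Z_{W+1}$. Then wait, with the couplings
refocused. In the limit of a long wait only the terms with odd $|S|$
remain.

Next, for $j=W,\dots,1$ in turn, apply a Clifford gate on spins $j,j+1$
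with $Z_{j+1}\mapsto Z_j$ and $Z_j\mapsto Z_jZ_{j+1}$. These gates
together send $Z_iZ_{W+1}$ to $Z_{i+1}$ for $1\le i\le W$. Finally, for
$j=1,\dots,W$ in turn, apply the controlled NOT gate with
$Z_j\mapsto Z_j$ and $Z_{j+1}\mapsto Z_jZ_{j+1}$. These gates send
$Z_{i+1}$ to $d_i$. For odd $|S|$ we have
$Z_SZ_{W+1}=\prod_{i\in S}(Z_iZ_{W+1})$. We have thus built
$\Phi\in\Sg$ with
\[
\Phi Z_1=\sum_{S\subseteq\{1,\dots,W\},\ |S|\ \mathrm{odd}}
(-1)^{(|S|-1)/2}\gamma_S\,d_S,\qquad\gamma_S>0 .
\]
We used $4W$ two-spin gates, so
\[
\gamma_{\{j\}}\ge e^{-8c_1}\sin\varphi\cos^{W-1}\!\varphi
\ge c_2W^{-1/2}.
\]
The mirror image of this construction gives $\Phi'\in\Sg$ such that
$\Phi'Z_n$ is the same expression with each $d_j$ replaced by
$d_{n-j}$. By Lemmas \ref{refocus} and \ref{weak}, we may apply $\Phi$,
then $e^{-tK}$, and then $(\Phi')^T$. Hence
\begin{equation}\label{sandwich}
\eta\ge\langle\Phi'Z_n,e^{-tK}\Phi Z_1\rangle .
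\end{equation}

\emph{Discarding the higher products.} Let
$S,S'\subseteq\{0,\dots,n\}$. The string $d_S$ contains $Z_j$ exactly
when $S$ contains one of $j-1,j$ but not the other. Multiplication by
$Z_{j-1}Z_{j+1}=d_{j-1}d_j$ then exchanges these two indices. So
$e^{-tK}d_S$ is a combination, with nonnegative coefficients, of
products $d_{S'}$ with $|S'|=|S|$. Also, $d_S=d_{S'}$ only if $S'$ is
$S$ or its complement. The sets that occur have at most $W\le n/2$
elements, so no two of them are complementary.

It follows that only pairs of sets of equal size contribute to
(\ref{sandwich}). Their signs agree, so every contribution is
nonnegative. Keeping the sets of size one, we obtain
\[
\eta\ge y^Te^{-tK}x,\qquad x=\sum_{j=1}^W\gamma_{\{j\}}d_j,\qquad
y=\sum_{j=1}^W\gamma_{\{j\}}d_{n-j}.
\]

\emph{The estimate.} Use the profile (\ref{profile}). Here
$m=\sqrt{1+\xi^{-2}}$ lies in $[W/2,2W]$. Therefore
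$\sum_jh_j^{-2}\le4/m\le8/W$, and $h_j=h_{n-j}\le3W$ for $j\le W$. For
these $j$, inequality (\ref{gbound}) gives $g_j\ge e^{-3}/(3W)$ and
$g_{n-j}\ge e^{-1-\Theta}/(3W)$. Consequently
\[
g^Tx\ge c_3W^{-1/2},\qquad g^Ty\ge c_3W^{-1/2}e^{-\Theta},
\]
and (\ref{key}) yields $\eta\ge c_3^2e^{-\Theta}/16$.
\end{proof}

The remaining factor disappears in a slightly larger system, for
unequal couplings as well. The slowly turning field in the next proof
is similar in spirit to interaction-free measurement \cite{kwiat}.

\begin{theorem}\label{thmpartner}
Let the chain satisfy (\ref{cond}). Give every spin a partner spin
$1/2$ that is initially unpolarized and does not appear in the drift,
and allow arbitrary control Hamiltonians on each pair. Then the
supremum of the efficiency of $Z_1\to Z_n$ equals $e^{-\Theta}$.
Additional partners of this kind do not increase it.
\end{theorem}

\begin{proof}
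Place each spin and its partners in one layer. Condition (\ref{budget})
is trivial for the partners, so the proof of Corollary \ref{corupper}
gives the upper bound. For the converse it suffices to realize
$d_{j-1}\mapsto e^{-\theta_j}d_j$, for each $j$, in the closure of the
set of propagators.

Let $X',Y'$ be Pauli operators of the partner of spin $j$, and write
$\sigma(\mathbf x)=x_1X'+x_2Y'$ for $\mathbf x\in\mathbb R^2$. Fix
orthonormal vectors $\mathbf n,\mathbf n^\perp$, and replace $Y_j$ in
(\ref{drive}) by $Y_j\sigma(\mathbf n)$. The coefficients of $X_j$,
$Y_j$ and $Z_j\sigma(\mathbf n)$ then obey (\ref{bloch}). The operator
$Z_j\sigma(\mathbf n^\perp)$ commutes with the Hamiltonian and does not
relax. As in Lemma \ref{weak}, we can therefore make the operator
$d_{j-1}\sigma(\mathbf x)+d_j\sigma(\mathbf y)$ evolve by
\begin{equation}\label{turn}
\dot{\mathbf x}=-\mathbf n\mathbf n^T(\cosh\theta_j\,\mathbf x-\mathbf y),
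\qquad
\dot{\mathbf y}=-\mathbf n\mathbf n^T(\cosh\theta_j\,\mathbf y-\mathbf x).
\end{equation}
Piecewise constant approximation allows any continuous unit vector
$\mathbf n(t)$.

Let $\phi(t)$ solve $\dot\phi=\sinh\theta_j\sin\phi$, with
$\phi(-\infty)=0$ and $\phi(\infty)=\pi$. Take
$\mathbf n=(\sin\phi,-\cos\phi)$ and
\[
\mathbf x=\tfrac12(1+\cos\phi,\ \sin\phi),\qquad
\mathbf y=\tfrac12e^{-\theta_j}(1-\cos\phi,\ -\sin\phi).
\]
Then $\mathbf n^T\mathbf x=\frac12\sin\phi$ and
$\mathbf n^T\mathbf y=\frac12e^{-\theta_j}\sin\phi$, and substitution
verifies (\ref{turn}). This solution runs from $d_{j-1}X'$ at
$t=-\infty$ to $e^{-\theta_j}d_jX'$ at $t=\infty$. The propagators are
contractions, so the image of $d_{j-1}X'$ under the propagator over
$[-t,t]$ tends to $e^{-\theta_j}d_jX'$. A unitary on the pair that
exchanges $Z_j$ and $Z_jX'$, applied before and after, completes the
step.
\end{proof}

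Without a partner, the step optimized in \cite{sgk} cannot approach its
bound.

\begin{proposition}\label{step}
In a homogeneous chain with $n\ge3$, let $\rho(0)=Z_1Z_2$ and
$H(t)=\frac12\Omega(t)Y_2$. The supremum $\kappa_0$ of
$\langle Z_2Z_3,\rho(t_f)\rangle$ over all $\Omega$ and $t_f$ is
strictly smaller than $\kappa$.
\end{proposition}

\begin{proof}
The state has the form
\[
\rho=Z_1(x_1X_2+z_1Z_2)+y(Y_2+Z_1Y_2Z_3)+(x_3X_2+z_3Z_2)Z_3 .
\]
With time in units of $1/J$ and $i=1,3$,
\[
\dot x_i=\Omega z_i-\xi x_i-2y,\qquad\dot z_i=-\Omega x_i,\qquad
\dot y=x_1+x_3-\xi y .
\]
Let $\mathbf r_i=(x_i,z_i)$ and
$V=\kappa^2|\mathbf r_1|^2+2\kappa y^2+|\mathbf r_3|^2$. Using
$1-\kappa=\xi\sqrt\kappa$, we find
\[
\dot V=-2\xi Q,\qquad
Q=(\kappa x_1-\sqrt\kappa\,y)^2+(x_3+\sqrt\kappa\,y)^2 .
\]
Thus $\kappa_0\le\kappa$. Suppose that $z_3(t_f)\to\kappa$ along a
sequence of controls. Then $\int_0^{t_f}Q\,dt\to0$, and $V\to\kappa^2$
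uniformly on $[0,t_f]$.

The time derivatives of $y^2$ and $\mathbf r_1\cdot\mathbf r_3$ are the
quadratic forms
\[
2y(x_1+x_3-\xi y),\qquad-2\xi x_1x_3-2y(x_1+x_3).
\]
Both vanish on the kernel of $Q$, which is spanned by
$(x_1,y,x_3)=(1,\sqrt\kappa,-\kappa)$. Their absolute values are
therefore at most a constant times $\sqrt{QN}$, where
$N=x_1^2+2y^2+x_3^2$. The decay of $\|\rho\|^2$ gives
$\int N\,dt\le1/(2\xi)$. By the Cauchy--Schwarz inequality, $y\to0$ and
$\mathbf r_1\cdot\mathbf r_3\to0$ uniformly.

The derivative of $|\mathbf r_3|^2$ is bounded independently of
$\Omega$. So the time that $|\mathbf r_3|^2$ spends in
$[\kappa^2/3,2\kappa^2/3]$ is bounded below by a positive constant.
During this time $|\mathbf r_1|^2\ge1/3-o(1)$. The two plane vectors
become orthogonal, so
$x_1^2/|\mathbf r_1|^2+x_3^2/|\mathbf r_3|^2\to1$. Hence
$Q\ge\kappa^2/3-o(1)$ during this time, which contradicts
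$\int Q\,dt\to0$.
\end{proof}

A concatenation of such steps along (\ref{route}), with optimal end
steps, has efficiency at most $\eta_0^2\kappa_0^{n-2}$. By Theorem
\ref{thmhom}, it misses the optimum by a factor that grows
exponentially with $n$.

\section{\label{examples}Examples}

First take the homogeneous chain with $\xi=\sqrt2$. Then
$\kappa=2-\sqrt3\approx0.2679$, while the best step found numerically
in \cite{sgk} has efficiency $0.2512$. Theorem \ref{thmgeneral} gives
$\eta\ge0.041\,\eta_0^2\kappa^{n-2}$. The guaranteed gain over a
concatenation of those pulses is thus at least
$0.041\times1.066^{\,n-2}$, which exceeds one for $n\ge52$. We have not
tried to optimize the constants for short chains.

In the remaining examples the controls act on single spins and all
dipolar rates $b_{\mu\nu}$ are zero. Lower bounds for a network come
from a shortest path between the source and the target. Every spin off
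the path is decoupled by averaging over its inversion, as in Lemma
\ref{refocus}, and a chain remains.

Suppose that the couplings form a tree, with arbitrary positive
couplings and rates. Number the spins on the path from the source to
the target $1,\dots,n$. Put every other spin in the layer of the
nearest spin of the path. Only the bonds of the path join different
layers, so the proof of Corollary \ref{corupper} applies unchanged.
Theorem \ref{thmgeneral} therefore holds for the tree, with $\Theta$
computed from the path alone.

Now take a rectangular piece of a cubic lattice of any dimension, with
coupling $J$ between nearest neighbors and rate $k$ at every spin. Let
the source and the target lie $d$ bonds apart on a line parallel to an
axis. Use the cross sections perpendicular to this line as layers. A
spin has at most one neighbor in each adjacent layer, so
(\ref{budget}) holds with $\alpha_j=\beta_j=\arsinh(\xi/2)$. Theorems
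\ref{thmupper} and \ref{thmhom}, together with $\eta_0^2\ge\kappa/4$,
give
\[
\frac c4\,\kappa^d\le\eta\le\kappa^d .
\]
The many parallel paths of the lattice improve on a single line by at
most a constant factor.

Finally, take any connected network with these uniform parameters in
which each spin has at most $\Delta$ neighbors. Define the layers by
the distance from the source, and let
$\alpha_j=\beta_j=\arsinh(\xi/\Delta)$. For a target at distance $d$,
Theorem \ref{thmupper} gives $\eta\le e^{-2d\arsinh(\xi/\Delta)}$. So no
network of bounded degree avoids exponential attenuation, however weak
the relaxation.

\section{Conclusion}

For homogeneous Ising chains with transverse relaxation, the optimal
efficiency of polarization transfer is $\eta_0^2\kappa^{n-2}$ up to an
absolute constant factor. The value $\kappa$ from \cite{sk,sgk}, which
was derived for an enlarged system, is thus the exact attenuation per
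spin of the physical one. Under condition (\ref{cond}), formula
(\ref{theta}) gives the corresponding answer for unequal couplings and
rates, within the factor of Theorem \ref{thmgeneral}. Our lower bounds
use unlimited time and rely on the absence of longitudinal relaxation.
We have not determined the exact prefactor without partner spins. The
attenuation rate also remains open when (\ref{cond}) fails or when the
relaxation mechanisms are cross-correlated.

\end{document}
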